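# Relative Predictive Coding with Inner-Product Critics Can Need Superpolynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves lower bounds on the embedding dimension that Relative Predictive Coding (RPC) needs when its critic is a plain inner product. If two views are independent given one of $k$ latent classes, dimension $k$ is exact when the relative parameter $\beta$ is zero. We show that every $\beta>0$ destroys this property. For fixed relative parameters, we construct $k$-class data on which the RPC value is nearly maximal, yet no inner-product critic of dimension $k^{c\log k}$ does appreciably better than a constant. On the same data, the Jensen–Shannon objective and Contrastive Predictive Coding (at a fixed minibatch size) nearly reach their ceilings in dimension $k$. If the density ratio takes at most $s$ values, with $4\le s\le c\log k$, the worst-case dimension at fixed accuracy is $k^{\Theta(s)}$. In a variant of the construction, the optimal RPC scores retrieve the positive view at asymptotically chance level. Lastly, without a bound on the number of classes, the separation from the other two objectives grows to $m+1$ against $\exp(cm^{1/4})$. All results are worst-case statements about population objectives.

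## 1 Introduction

Contrastive learning trains a critic to score related (*positive*) pairs above unrelated (*negative*) pairs. To obtain representations, one usually takes the critic to be an inner product of two embeddings (Chen et al., 2020). The available objectives include Contrastive Predictive Coding (CPC; Oord et al., 2018), the Jensen–Shannon objective (JS; Nowozin et al., 2016), and Relative Predictive Coding (RPC; Tsai et al., 2021).

RPC penalizes squared scores, with weight $\beta$ on positive pairs and $\gamma$ on negative pairs. Tsai et al. (2021) show that these penalties make the optimal critic and the optimal value bounded. They also prove that a neural estimator converges to this value. Their proof invokes universal approximation, so it does not say how large the critic must be. We ask how large the embedding must be for the inner-product critic used in their vision experiments.

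There is a natural benchmark. Suppose the views are independent given one of $k$ latent classes (Arora et al., 2019; Tosh et al., 2021). At $\beta=0$, RPC is a shifted form of the spectral contrastive loss (HaoChen et al., 2021), and dimension $k$ is exact. One might hope that the bounded objective needs at most polynomially more.

This paper shows that it can need far more, in three senses. The first is the objective value: dimension $k^{\Omega(\log k)}$ can be necessary to recover even a small fixed fraction of what RPC gains over a constant critic. The second is downstream performance: in superpolynomial dimension, the optimal scores can be asymptotically useless for retrieval. The third is the comparison with CPC and JS, which succeed on these examples in dimension $k$. We also give upper bounds, which match the exponent up to a constant factor when the density ratio takes few values.

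The main construction uses matrices over a finite field. Positive pairs are easy to detect there, but every low-rank detector takes very large values on a few of them. The $\beta$ penalty on those few pairs cancels almost all the gain from the others.

## 2 Proposed Construction

**Table 1:** Behavior of inner-product critics in dimension $d$. The accuracy, relative parameters and minibatch size are fixed, $c>0$ depends on them, and $k,m$ are large.

| Objective | Matrix model, $k$ classes | Hypercube model, $m$ bits |
|---|---|---|
| RPC, $\beta=0$ | exact at $d=k$ | not considered |
| CPC and JS | near ceiling at $d=k$ | near ceiling at $d=m+1$ |
| RPC, $\beta>0$, unrestricted $d$ | near ceiling | near ceiling |
| RPC, $\beta>0$ | near the constant critic's value for $d\le k^{c\log k}$ | near the constant critic's value for $d\le e^{cm^{1/4}}$ |

Section 2.1 normalizes the objective and gives a criterion for lower bounds. Section 2.2 presents the construction, and Section 2.3 the upper bounds. Table 1 summarizes the comparison. All proofs are in the Appendix.

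**Notation.** Sample spaces are finite and marginals have full support. We write $P=P_{XY}$, $Q=P_XP_Y$, $r=dP/dQ$ and $\|g\|_P^2=\mathbb E_P[g^2]$, and likewise for $Q$. The inner-product critics of dimension $d$ are
$$\mathcal F_d=\{\langle z(x),z'(y)\rangle:\ z:\mathcal X\to\mathbb R^d,\ z':\mathcal Y\to\mathbb R^d\},$$
that is, the matrices of rank at most $d$. This class contains shared encoders, normalized embeddings and all temperatures. A *$k$-class model* is a mixture of at most $k$ product distributions.

### 2.1 Preliminary

For relative parameters $\alpha\ge0$ and $\beta,\gamma>0$, the RPC value is $J_{\rm RPC}=\sup_fL(f)$, where
$$L(f)=\mathbb E_P[f]-\alpha\mathbb E_Q[f]-\frac\beta2\mathbb E_P[f^2]-\frac\gamma2\mathbb E_Q[f^2].$$
Tsai et al. (2021) show that the maximizer is $f^*=\frac{r-\alpha}{\beta r+\gamma}$ and that $J_{\rm RPC}\le J_{\max}:=\frac1{2\beta}+\frac{\alpha^2}{2\gamma}$. The best constant critic obtains $J_0:=\frac{(1-\alpha)^2}{2(\beta+\gamma)}$, which is also the RPC value of independent views. We measure a critic by its *gain* on this scale:
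$$G(f)=\frac{L(f)-J_0}{J_{\max}-J_0},\qquad G_d=\sup_{f\in\mathcal F_d}G(f),\qquad G^*=G(f^*).$$
Thus $0\le G_d\le G^*\le1$.

We compare RPC with
$$L_{\rm JS}(f)=-\mathbb E_P\log(1+e^{-f})-\mathbb E_Q\log(1+e^f),$$
$$L_{\rm CPC}(f)=\log N-\mathbb E\log\Big(1+\sum_{i=2}^Ne^{f(X,Y_i)-f(X,Y_1)}\Big).$$
Here $(X,Y_1)\sim P$, and $Y_2,\dots,Y_N\sim P_Y$ are drawn independently. The ceilings of these objectives are $0$ and $\log N$.

**Lemma 1 (Normal Form of RPC).** *Let $\theta=\frac\beta{\beta+\gamma}$, $\lambda=\frac\beta\gamma$ and $\psi(t)=\frac{\lambda t}{1+\lambda t}$. Associate with each critic $f$ the function $g$ defined by $f=-\frac\alpha\gamma+(\frac1\beta+\frac\alpha\gamma)(\theta+g)$, and put*
$$\|g\|_*^2=\frac{\|g\|_P^2}{1-\theta}+\frac{\|g\|_Q^2}\theta=\frac1\theta\,\mathbb E_Q[(1+\lambda r)g^2].$$
*Then, with $g^*=\psi(r)-\theta$,*
$$G(f)=2(\mathbb E_Pg-\mathbb E_Qg)-\|g\|_*^2=G^*-\|g-g^*\|_*^2.\tag{1}$$
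*Moreover, every event $A$ satisfies*
$$G^*\ge1-\frac{P(A^c)}{1-\theta}-\frac{Q(A)}\theta.\tag{2}$$

By (1), maximizing over $\mathcal F_d$ is a weighted low-rank approximation problem with weight $1+\lambda r$. The weight is not a product, so truncating a singular value decomposition does not solve it. We use a dual witness instead. Let $\|\omega\|_{\rm op}$ be the supremum of $\mathbb E_Q[\omega(x,y)a(x)b(y)]$ over unit vectors $a\in L^2(P_X)$ and $b\in L^2(P_Y)$.

**Lemma 2 (Dual Witness).** *Suppose $r-1+\omega=rh$ pointwise. Then every $g$ of rank at most $d+1$ satisfies*
$$|\mathbb E_Pg-\mathbb E_Qg|\le\|h\|_P\|g\|_P+\sqrt{d+1}\,\|\omega\|_{\rm op}\|g\|_Q.\tag{3}$$
*Consequently, $G_d\le(1-\theta)\|h\|_P^2+\theta(d+1)\|\omega\|_{\rm op}^2$.*

The difficulty is to make both terms small while $r$ itself has low rank and almost perfectly separates $P$ from $Q$.

### 2.2 The Matrix Model

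In our model, two views are matrices that agree on one row and one column, in randomly chosen bases. For a prime power $q$, let $[i]=\frac{q^i-1}{q-1}$ be the number of lines through the origin of $\mathbb F_q^i$.

**Definition 1 (Matrix Model).** Let $n\ge2$ and $\mathcal X=\mathcal Y=\mathbb F_q^{n\times n}$. A latent class consists of two lines $\ell,\ell'$ through the origin of $\mathbb F_q^n$ and a coset of
$$S_{\ell,\ell'}=\{Z:\ Z\ell=0,\ Z^\top\ell'=0\}.$$
Draw a class uniformly. Then draw $X$ and $Y$ independently and uniformly from its coset.

Since $S_{\ell,\ell'}$ has codimension $2n-1$, the number of classes is $k=[n]^2q^{2n-1}\le q^{4n}$.

**Proposition 1 (Dimension Lower Bound).** *In the matrix model with $q\ge7$, the following hold.*

*(a) For all $\alpha\ge0$ and $\beta,\gamma>0$,*
$$G^*\ge1-\frac1{\theta(q-1)},\qquad\text{but}\qquad G_d\le\frac6q\quad\text{for every }d\le q^{n^2-n-1}.$$

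*(b) For $\beta=0$, the unrestricted maximizer of $L$ belongs to $\mathcal F_k$.*

*(c) With $\delta_q=\frac{1+\log q}{q-2}$,*
$$\sup_{\mathcal F_k}L_{\rm JS}\ge-2\delta_q,\qquad\sup_{\mathcal F_k}L_{\rm CPC}\ge\log N-(N-1)\delta_q.$$

Fix a large $q$ and let $n$ grow. Then $\log k=\Theta(n)$, while the logarithm of the required dimension is $\Theta(n^2)$. Hence RPC needs dimension $k^{\Omega(\log k)}$. The required dimension is also $|\mathcal X|^{1-o(1)}$. In terms of $|\mathcal X|$ this exponent is optimal, because one-hot embeddings of dimension $|\mathcal X|$ represent every critic.

The intuition is as follows. Let $j$ be the corank of $x-y$. A typical negative pair has $j=0$ and a typical positive pair has $j=1$. The score $[j]$ has rank at most $q^{2n}$ and takes the values $0$ and $1$ on these two cases. However, about a $1/q$ fraction of positive pairs have $j=2$ and receive the score $q+1$. The mean squared score under $P$ is therefore about $q$. A quadratic correction in $[j]$ repairs $j=2$ and moves the problem to $j=3$, and so on. The proof handles all low-rank critics at once with the witness $\omega=\prod_{l=1}^j(1-q^l)$.

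### 2.3 Upper Bounds

**Proposition 2 (Sufficient Dimension).** *Consider any $k$-class model with $k\ge2$.*

*(a) If $r$ takes at most $s$ values, then $G_d=G^*$ for $d\ge k^{s-1}$.*

*(b) For $\epsilon\in(0,1)$, we have $G_d\ge G^*-\epsilon$ whenever $d\ge k^{C\sqrt{k/\epsilon}\,\log(2/\epsilon)}$, where $C$ depends only on $\theta$.*

Part (a) is just polynomial interpolation. The matrix model shows that its exponent cannot be improved by more than a constant factor, even if a large error is allowed.

**Proposition 3 (Worst-Case Dimension).** *Fix the relative parameters and $\epsilon\in(0,1)$. Let $\mathcal D(k,s)$ be the least $d$ such that $G_d\ge G^*-\epsilon$ on every $k$-class model whose density ratio takes at most $s$ values. There is $c=c(\theta,\epsilon)>0$ such that*
$$k^{(s-3)/5}\le\mathcal D(k,s)\le k^{s-1}\qquad\text{for }4\le s\le c\log k.$$

Without a restriction on $s$, our bounds do not match. At fixed accuracy they place the worst-case dimension between $k^{\Omega(\log k)}$ and $k^{O(\sqrt k)}$.

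## 3 Consequences

We now turn to downstream retrieval (Section 3.1), a larger separation from CPC and JS (Section 3.2), the relative parameters (Section 3.3), and mutual information estimation (Section 3.4).

### 3.1 Downstream Task Performance

A critic with a small gain could still rank pairs correctly. We rule this out by adding a weak nuisance feature, which RPC prefers to the informative one.

Let $\eta=q^{-1/4}$. Let $U$ and $V$ each be uniform on $q$ equally spaced points from $-1$ to $1$, with joint density ratio
$$1+\eta uv=\tfrac12\sum_{\pm}(1\pm\sqrt\eta\,u)(1\pm\sqrt\eta\,v).$$
Take $(U,V)$ independent of the matrix pair $(X,Y)$. The views $(X,U)$ and $(Y,V)$ then form a $2k$-class model. The *retrieval accuracy* of a critic is the probability that it ranks the positive view first against $N-1$ independent negatives. Ties may be broken in any way.

**Proposition 4 (Chance-Level Retrieval).** *Fix $\alpha\ge0$, $\beta,\gamma>0$ and $N\ge2$. In the model above, let $q\to\infty$, with any $n=n(q)\ge5$ and $2k\le d\le q^{n^2-n-1}$.*

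*(a) If $f\in\mathcal F_d$ satisfies $G(f)\ge(1-o(1))G_d$, its retrieval accuracy tends to $1/N$.*

*(b) The accuracy tends to $1$ for the maximizer of the $\beta=0$ objective over $\mathcal F_d$. It also tends to $1$ for any critic within $o(1)$ of the best CPC or JS value over $\mathcal F_d$.*

The range of $d$ is nonempty, and it reaches superpolynomial size in $k$ when $n\to\infty$. The statement concerns the learned scores. It does not exclude recovering information from the embeddings with a separately trained head.

### 3.2 A Larger Separation from CPC and JS

If the number of latent classes is unrestricted, Lemma 2 gives a larger gap. The data are two noisy copies of a random bit string, with a random noise level shared by both copies.

**Proposition 5 (Hypercube Model).** *Let $\epsilon\in(0,1)$ and $\kappa=1+2\log(1/\epsilon)$. Suppose $D:=\lfloor\frac14\sqrt{\epsilon/\kappa}\,m^{1/4}\rfloor\ge1$. There is a distribution of conditionally i.i.d. views in $\{\pm1\}^m$ such that, for all $\alpha\ge0$ and $\beta,\gamma>0$,*
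$$G^*\ge1-\frac\epsilon{\theta(1-\theta)},\qquad\text{but}\qquad G_d\le2\epsilon\quad\text{for }1\le d\le\epsilon4^D.$$
*On the same data, one critic in $\mathcal F_{m+1}$ has $L_{\rm JS}\ge-2\epsilon$ and $L_{\rm CPC}\ge\log N-(N-1)\epsilon^2$.*

This construction is easier, because $P$ can be fitted to the witness. Its density ratio has full rank, so it has no counterpart of Proposition 1(b).

### 3.3 Effect of Relative Parameters

The bound $G_d\le6/q$ holds for all relative parameters with $\beta>0$ simultaneously, so tuning them cannot raise the gain. Their only role is to set how large $q$ must be for $G^*$ to approach $1$, namely $q\gg1+\gamma/\beta$.

Changing the critic does help. In a $k$-class model $r\in\mathcal F_k$, so applying the link $t\mapsto\frac{t-\alpha}{\beta t+\gamma}$ after a $k$-dimensional inner product represents $f^*$ exactly. Accordingly, our lower bounds concern plain inner products. They do not cover the exponentiated critic in the speech experiments of Tsai et al. (2021), or the concatenation network in their mutual information experiments.

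### 3.4 Relation to Mutual Information Estimation

RPC estimates mutual information through the inverted critic $\hat r=\frac{\alpha+\gamma f}{1-\beta f}$, which equals $1$ at $g=0$. In the setting of Proposition 1(a), every $f\in\mathcal F_d$ with $G(f)\ge0$ has $\|g\|_*^2\le24/q$ (Appendix A.3). For fixed relative parameters and $q\to\infty$, the pointwise estimate $\log\hat r$ therefore tends to $0$ in probability under $P$. The true value of $\log r$ is at least $\log(q-2)$ on every positive pair.

## 4 Related Work

We group earlier work into two lines. The first studies the approximation power of contrastive critics. RPC is closely related to relative density-ratio estimation (Yamada et al., 2013). Tosh et al. (2021) and HaoChen et al. (2021) study factorizations of the ordinary density ratio. Li et al. (2026) bound the excess log-sum-exp risk of inner-product critics from above, under regularity assumptions, by a spectral tail of $\log r$. Stuart and Wolf (2026) give a distribution that a two-encoder softmax model cannot fit below dimension four. Arvanitakis et al. (2026) prove dimension lower bounds for triplet constraints. Closest in viewpoint, Ray et al. (2026) show that different losses induce different locally weighted low-rank problems and can select different factors. To our knowledge, no earlier result separates RPC from its $\beta=0$ case, CPC or JS by a superpolynomial factor in dimension. The remedy in Section 3.3 parallels Woodruff and Yasuda (2024), who divide a low-rank matrix entrywise by a low-rank weight.

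The second line is communication complexity, which supplies our tools. Lemma 2 is a weighted $L^2$ form of the dual-witness method of Razborov (2003) and Sherstov (2011), and Proposition 5 uses a standard Chebyshev witness. Sun and Wang (2012), Li et al. (2014), and Sherstov and Storozhenko (2024) prove $\Omega(n^2\log q)$ communication bounds for matrix rank. The character sum in Lemma 4 is classical (see Li and Hu, 2012) and is also used in that literature. Those communication bounds concern approximations that are bounded on every input. A critic need not be bounded, and the low-rank score $[j]$ does separate corank $0$ from corank $1$ exactly. Our new ingredient is a distribution with only $q^{O(n)}$ latent classes under which a second-moment bound can replace boundedness. The mechanism is analogous to the loss of polynomial density when a measure is multiplied by a polynomial weight (Berg and Durán, 1995).

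## 5 Conclusion

We have shown that the positive-pair penalty which makes RPC bounded can raise the dimension of an inner-product critic from $k$ to $k^{\Omega(\log k)}$. The consistency theory of RPC therefore cannot be extended to inner-product critics whose dimension is polynomial in the number of latent classes. The examples are asymptotic, and we make no claim about image or speech benchmarks. Whether dimension $k^{O(\log k)}$ suffices for every $k$-class model at fixed accuracy remains open.

## A Appendix

We use one observation throughout. In a $k$-class model with class probabilities $\pi_c$, put $a_c(x)=p(x\mid c)/p(x)$ and $b_c(y)=p(y\mid c)/p(y)$. Then
$$r=\sum_c\pi_ca_c(x)b_c(y),\qquad\sum_c\pi_ca_c=\sum_c\pi_cb_c=1.\tag{4}$$
Consider a polynomial of degree at most $D$ in $r$, or in a partial sum of the expression for $r$. As a function of $x$, it can be made homogeneous of degree $D$ in the $a_c$ by using $\sum_c\pi_ca_c=1$. It therefore belongs to $\mathcal F_{k^D}$.

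### A.1 Proof of Lemma 1 in the Main Text

Let $M=\frac1\beta+\frac\alpha\gamma$. Completing the squares gives
$$\begin{aligned}J_{\max}-L(f)&=\tfrac\beta2\mathbb E_P\big(f-\tfrac1\beta\big)^2+\tfrac\gamma2\mathbb E_Q\big(f+\tfrac\alpha\gamma\big)^2\\&=\tfrac{(\beta+\gamma)M^2}2\Big[\theta\,\mathbb E_P(g+\theta-1)^2+(1-\theta)\,\mathbb E_Q(g+\theta)^2\Big].\end{aligned}$$
Among constants, the bracket is smallest at $g=0$, where it equals $\theta(1-\theta)$. Hence
$$1-G(f)=\frac{\mathbb E_P(g+\theta-1)^2}{1-\theta}+\frac{\mathbb E_Q(g+\theta)^2}\theta.$$
Taking $g=\mathbf 1_A-\theta$ gives (2), and expanding gives the first equality in (1).

Since $\lambda(1-\theta)=\theta$, we have $(1+\lambda r)g^*=\theta(r-1)$. Thus $\langle g,g^*\rangle_*=\mathbb E_Pg-\mathbb E_Qg$, and so $G(f)=\|g^*\|_*^2-\|g-g^*\|_*^2$. This is the second equality. $\square$

### A.2 Proof of Lemma 2 in the Main Text

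We have
$$\mathbb E_Pg-\mathbb E_Qg=\mathbb E_Q[(r-1)g]=\mathbb E_P[hg]-\mathbb E_Q[\omega g].$$
The first term is at most $\|h\|_P\|g\|_P$ in absolute value. Take the singular value decomposition of $g$ with respect to $L^2(P_X)$ and $L^2(P_Y)$. It has at most $d+1$ nonzero singular values $\sigma_i$, and $\sum\sigma_i^2=\|g\|_Q^2$. Hence
$$|\mathbb E_Q[\omega g]|\le\|\omega\|_{\rm op}\sum_i\sigma_i\le\sqrt{d+1}\,\|\omega\|_{\rm op}\|g\|_Q,$$
which proves (3).

If $f\in\mathcal F_d$, the associated $g$ has rank at most $d+1$. Insert (3) into (1), and apply $2at-t^2/b\le ba^2$ with $b=1-\theta$ and with $b=\theta$. $\square$

### A.3 Proof of Proposition 1 in the Main Text

The proof has three parts. We compute the density ratio, bound the witness, and then combine the bounds. Throughout, $j=j(x,y)$ is the corank of $x-y$.

#### Part I: The Density Ratio

**Lemma 3 (Law of the Corank).** *The marginals are uniform, and $r=R[j]^2$ for a constant $R$ with $q-2\le\frac{(q-1)^2}q\le R\le q$. Moreover,*
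$$Q(j\ge i)\le\frac1{|GL_i(\mathbb F_q)|},\qquad P(j\ge1)=1,\qquad P(j\ge2)\le\frac1{q-1}.$$

*Proof.* Given $\ell,\ell'$, the matrix $X$ is uniform, and $X-Y$ is independent of $X$ and uniform on $S_{\ell,\ell'}$. The conditional density with respect to $Q$ is therefore $q^{2n-1}\mathbf 1[x-y\in S_{\ell,\ell'}]$.

A matrix of corank $j$ lies in $S_{\ell,\ell'}$ for exactly $[j]^2$ pairs of lines. Thus $r=R[j]^2$ with $R=q^{2n-1}/[n]^2$. The bounds on $R$ follow from $q^{n-1}\le[n]\le q^n/(q-1)$.

Counting ordered bases shows that $\mathbb F_q^n$ has at most $q^{ni}/|GL_i|$ subspaces of dimension $i$. A uniform matrix vanishes on each with probability $q^{-ni}$. A union bound gives the claim about $Q$. In particular, a uniform square matrix of any size is singular with probability at most $1/(q-1)$.

After changing bases on both sides, a uniform element of $S_{\ell,\ell'}$ is a uniform $(n-1)\times(n-1)$ matrix bordered by a zero row and a zero column. This gives both claims about $P$. $\square$

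#### Part II: The Witness

Put $\omega_i=\prod_{l=1}^i(1-q^l)$, with $\omega_0=1$, and define $\omega(x,y)=\omega_{j(x,y)}$. Note that $|GL_i|=q^{\binom i2}|\omega_i|$.

**Lemma 4 (Operator Norm).** $\|\omega\|_{\rm op}=q^{-\binom n2}$.

*Proof.* Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and let $\chi_B(Z)=\chi(\operatorname{tr}B^\top Z)$. The sum $\sum_{B\in GL_n}\chi_B(Z)$ is unchanged when $Z$ is multiplied on either side by an invertible matrix. It thus depends only on $n$ and $t=\operatorname{rank}Z$, and equals
$$\Gamma(n,t)=\sum_{B\in GL_n}\chi(B_{11}+\dots+B_{tt}).$$

Let $t\ge1$. Add to the first column of $B$ a combination of the other columns, with coefficients $u_2,\dots,u_n$. This permutes $GL_n$ and multiplies the summand by $\chi(\sum_{l\ge2}u_lB_{1l})$. Averaging over $u$ leaves only the matrices with $B_{12}=\dots=B_{1n}=0$.

In such a matrix, $B_{11}$ is nonzero, the rest of the first column is free, and the lower right block is invertible. Since $\sum_{b\ne0}\chi(b)=-1$, we obtain
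$$\Gamma(n,t)=-q^{n-1}\Gamma(n-1,t-1).$$
Iterating down to $\Gamma(j,0)=|GL_j|$, with $|GL_0|=1$, gives $\Gamma(n,n-j)=(-1)^nq^{\binom n2}\omega_j$. Hence
$$\omega(x,y)=(-1)^nq^{-\binom n2}\sum_{B\in GL_n}\chi_B(x)\overline{\chi_B(y)}.$$
The characters $\chi_B$ are orthonormal under the uniform distribution, so the last sum is the kernel of an orthogonal projection. $\square$

**Lemma 5 (Weighted Residual).** *For $q\ge7$, there is $h$ with $r-1+\omega=rh$ and $\|h\|_P^2\le6/q$.*

*Proof.* On $\{j=0\}$ we have $r=0$ and $\omega=1$, so the identity holds with $h=0$. Elsewhere, set $h=(r-1+\omega)/r$.

On $\{j=1\}$ we have $h=(R-q)/R$, so $|h|\le2/(q-2)$. On $\{j\ge2\}$ we have $r\ge1$, so $h^2\le2+2\omega^2/r^2$.

For $i\ge2$, Lemma 3 gives
$$Q(j=i)\,\omega_i^2\le q^{-\binom i2}|\omega_i|=q^i\prod_{l=1}^i(1-q^{-l})\le\frac{(q-1)(q^i-1)}q,$$
where we kept only the factors $l=1$ and $l=i$. It also gives $R[i]^2\ge(q^i-1)^2/q$. Therefore
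$$\mathbb E_P\Big[\frac{\omega^2}{r^2}\mathbf 1_{j=i}\Big]=\frac{Q(j=i)\,\omega_i^2}{R[i]^2}\le\frac1{[i]}\le q^{1-i}.$$
These terms sum over $i\ge2$ to at most $1/(q-1)$. Together with $P(j\ge2)\le1/(q-1)$, this yields
$$\|h\|_P^2\le\frac4{(q-2)^2}+\frac4{q-1}.$$
After multiplication by $q$, the right side is decreasing in $q$, and at $q=7$ it equals $\frac{28}{25}+\frac{28}6<6$. $\square$

#### Part III: Combining the Bounds

*(a)* Apply (2) with $A=\{j\ge1\}$ to obtain the bound on $G^*$. If $d\le q^{n^2-n-1}$, then $(d+1)\|\omega\|_{\rm op}^2\le2/q$ by Lemma 4. Lemmas 2 and 5 now give $G_d\le6/q$.

For later use, (3) and the Cauchy–Schwarz inequality also give
$$|\mathbb E_Pg-\mathbb E_Qg|\le\sqrt{6/q}\,\|g\|_*\qquad\text{if }\operatorname{rank}g\le d+1.\tag{5}$$
By (1) and (5), $G(f)\ge0$ implies $\|g\|_*^2\le24/q$, as stated in Section 3.4.

*(b)* The maximizer is $(r-\alpha)/\gamma$. By the observation after (4), every affine function of $r$ lies in $\mathcal F_k$.

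*(c)* We use that $r\ge R$ almost surely under $P$, and that $\mathbb E_Qr=1$.

For JS, take $f=(2r/R-1)\log R$. Under $P$ we have $f\ge\log R$, so the positive-pair loss is at most $1/R$. The map $t\mapsto\log(1+e^t)$ is $1$-Lipschitz, so the negative-pair loss is at most $1/R+2(\log R)/R$. The total is at most $2\delta_q$.

For CPC, take $f=(r/R)\log R$ and write $f_i=f(X,Y_i)$. Since $f_i\ge0$ and $f_1\ge\log R$,
$$\log\Big(1+\sum_{i\ge2}e^{f_i-f_1}\Big)\le\log\Big(1+\frac{N-1}R\Big)+\sum_{i\ge2}f_i.$$
The expectation is at most $(N-1)(1+\log R)/R\le(N-1)\delta_q$. $\square$

### A.4 Proof of Proposition 2 in the Main Text

*(a)* By interpolation, $f^*$ is a polynomial of degree at most $s-1$ in $r$. Apply the observation after (4).

*(b)* Let $\delta=(1-\theta)\epsilon/4$. Let $\bar r$ be the part of the sum in (4) over classes with $\pi_c\ge\delta/k$. Since $b_c\le1/\pi_c$, we have $0\le\bar r\le\min\{r,k/\delta\}$. Also $\mathbb E_Q[r-\bar r]\le\delta$. From
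$$0\le\psi(r)-\psi(\bar r)\le\min\Big\{1,\frac{\lambda(r-\bar r)}{1+\lambda r}\Big\}$$
we obtain $\|\psi(r)-\psi(\bar r)\|_*^2\le\lambda\delta/\theta=\epsilon/4$.

Put $K=1+\lambda k/\delta$. With $T_D$ the Chebyshev polynomial of degree $D$, let
$$\phi(u)=T_{D+1}\Big(\frac{K+1-2u}{K-1}\Big)\Big/T_{D+1}\Big(\frac{K+1}{K-1}\Big).$$
Then $\phi(0)=1$, and $|\phi|\le\xi:=2e^{-2(D+1)/\sqrt K}$ on $[1,K]$. Hence $(1-\phi(u))/u$ is a polynomial of degree $D$ that is within $\xi$ of $1/u$ on this interval.

Substituting $u=1+\lambda\bar r$ gives a polynomial in $\bar r$ that is uniformly within $\xi$ of $\psi(\bar r)=1-1/u$. Its squared $*$-distance from $\psi(\bar r)$ is at most $\xi^2/(\theta(1-\theta))$. This is at most $\epsilon/4$ for some $D\le C\sqrt{k/\epsilon}\log(2/\epsilon)$. By the triangle inequality and (1), the corresponding critic in $\mathcal F_{k^D}$ has gain at least $G^*-\epsilon$. $\square$

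### A.5 Proof of Proposition 3 in the Main Text

The upper bound is Proposition 2(a). For the lower bound, choose $q_0\ge16$ such that
$$1-\frac1{\theta(q_0-1)}-\frac6{q_0}>\epsilon,$$
and let $c=1/(4\log(2q_0))$.

Put $n=s-1$, and let $q$ be the largest power of two with $q^{4n}\le k$. Since $n\le c\log k$, we have $q\ge q_0$. Also $k<(2q)^{4n}\le q^{5n}$.

The matrix model with these parameters has at most $k$ classes, and its density ratio takes $s$ values. Proposition 1(a) gives
$$\mathcal D(k,s)>q^{n^2-n-1}\ge q^{n(n-2)}\ge k^{(s-3)/5}.\qquad\square$$

### A.6 Proof of Proposition 4 in the Main Text

The range of $d$ is nonempty because $2k\le q^{4n-2}\le q^{n^2-n-1}$ for $q\ge7$ and $n\ge5$.

Write $\tilde P$ and $\tilde Q$ for the positive and negative distributions of the extended views. In this proof, $G$ and $\|\cdot\|_*$ refer to them. Let $\bar P$ be the law under which $(X,Y)\sim P$ and $U,V$ are uniform and independent of each other and of $(X,Y)$. With $w=uv$, we have $d\tilde P=(1+\eta w)\,d\bar P$. Implied constants depend only on $\theta$.

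*(a)* Put $\Delta(g)=\mathbb E_{\bar P}g-\mathbb E_{\tilde Q}g$, and let $g$ have rank at most $d+1$. Averaging $g$ over independent uniform $u,v$ does not increase its rank, or its norms under $\bar P$ and $\tilde Q$. The norms under $\bar P$ and $\tilde P$ agree up to a constant factor. Since $q^{-1/2}=\eta^2$, inequality (5) gives
$$|\Delta(g)|=O(\eta^2)\|g\|_*.$$
The same bound holds for $\Delta(wg)$, because multiplication by $uv$ increases neither the rank nor the norms.

Let $g_1=\theta(1-\theta)\eta w$, so that $\|g_1\|_*\le\eta$. Direct calculation gives
$$\begin{aligned}\mathbb E_{\tilde P}g-\mathbb E_{\tilde Q}g&=\eta\,\mathbb E_{\bar P}[wg]+\Delta(g),\\\langle g,g_1\rangle_*&=\eta\,\mathbb E_{\bar P}[wg]+\theta\eta^2\,\mathbb E_{\bar P}[w^2g]-(1-\theta)\eta\,\Delta(wg).\end{aligned}$$
These two quantities differ by $O(\eta^2)\|g\|_*$. With $t=\|g-g_1\|_*$, equation (1) therefore gives, for every $f\in\mathcal F_d$,
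$$G(f)=\|g_1\|_*^2-t^2+O\big(\eta^2(t+\eta)\big)\le\|g_1\|_*^2-\frac{t^2}2+O(\eta^3).$$

The critic associated with $g_1$ lies in $\mathcal F_2$ and has $t=0$. Hence $G_d=\|g_1\|_*^2+O(\eta^3)=O(\eta^2)$, and
$$t^2\le2\big(G_d-G(f)\big)+O(\eta^3).$$
Under the hypothesis on $f$, this gives $t=o(\eta)$.

The $*$-norm controls errors on both positive and negative pairs. So, after a common increasing affine transformation, the $N$ retrieval scores differ from $UV_1,\dots,UV_N$ by $o(1)$ in $L^2$. The vector $(U,V_1,\dots,V_N)$ converges in distribution to independent uniform variables on $[-1,1]$. The limiting scores are exchangeable and almost surely distinct. Thus the accuracy tends to $1/N$.

*(b)* The $\beta=0$ maximizer lies in $\mathcal F_{2k}$ and is an increasing function of $r(1+\eta w)$. This ratio is positive on the positive pair. It vanishes on each negative pair with probability at least $1-1/(q-1)$. A union bound proves the claim.

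For CPC and JS, the critics of Proposition 1(c) can ignore $u$ and $v$. Any critic as in the statement is therefore within $o(1)$ of the ceiling.

A retrieval error or a tie for first place makes the logarithm inside the CPC expectation at least $\log2$, so it has probability $o(1)$. For JS, we have $\tilde P(f\le0)+\tilde Q(f\ge0)\le-L_{\rm JS}(f)/\log2=o(1)$, and a union bound finishes the proof. $\square$

### A.7 Proof of Proposition 5 in the Main Text

**The distribution.** Let $\rho_0=\kappa/\sqrt m$. The definition of $D$ gives $4D\sqrt{\rho_0}\le\sqrt\epsilon$, so $\rho_0\le1/16$. Put
$$\tau(\rho)=1-\frac{2(\rho-\rho_0)}{1/2-\rho_0},$$
and define $\rho_0<\rho_1<\dots<\rho_D=\frac12$ by $\tau(\rho_i)=\cos(i\pi/D)$.

Let $c_i=\prod_{l\ne i}\frac{\rho_l}{\rho_l-\rho_i}$. These are the Lagrange weights at $0$: every polynomial $\phi$ of degree at most $D$ satisfies $\phi(0)=\sum_ic_i\phi(\rho_i)$. The sign of $c_i$ is $(-1)^i=T_D(\tau(\rho_i))$. Since $1\le\tau(0)\le1+8\rho_0\le\cosh(4\sqrt{\rho_0})$,
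$$\Lambda:=\sum_i|c_i|=T_D(\tau(0))\le\cosh\sqrt\epsilon.$$
In particular, $\Lambda\le2$ and $\Lambda^2-1\le2\epsilon$.

Draw an index $I$ with $\Pr(I=i)=|c_i|/\Lambda$, and draw a uniform string in $\{\pm1\}^m$. Each view flips each bit independently with probability $(1-\sqrt{\rho_I})/2$. The marginals are uniform, and
$$r=\sum_i\frac{|c_i|}\Lambda\,r_{\rho_i},\qquad r_\rho(x,y)=\prod_{l=1}^m(1+\rho x_ly_l).$$

**The witness.** Put $\omega=1-\sum_ic_ir_{\rho_i}$. A parity of size $l$ is an eigenfunction of $r_\rho$ with eigenvalue $\rho^l$. Its eigenvalue under $\omega$ is therefore zero for $l\le D$, and at most $\Lambda2^{-l}$ in absolute value otherwise. Thus $\|\omega\|_{\rm op}\le2^{-D}$.

By Bayes' rule, $h=(r-1+\omega)/r$ equals $\mathbb E[1-(-1)^I\Lambda\mid X,Y]$. Jensen's inequality and $\sum_ic_i=1$ give
$$\|h\|_P^2\le1-2\sum_ic_i+\Lambda^2=\Lambda^2-1\le2\epsilon.$$
Lemma 2 now gives $G_d\le2\epsilon$ for $1\le d\le\epsilon4^D$.

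**The other bounds.** Let $f=\langle x,y\rangle/\sqrt m-\kappa/2\in\mathcal F_{m+1}$. Under $Q$, the products $x_ly_l$ are independent signs with mean zero. Under $P$, given $I$, they are independent signs with mean $\rho_I\ge\kappa/\sqrt m$. Hoeffding's lemma gives
$$\mathbb E_Qe^f\le e^{(1-\kappa)/2}=\epsilon,\qquad\mathbb E_Pe^{-f}\le\epsilon.$$

The inequality $\log(1+t)\le t$ yields $L_{\rm JS}(f)\ge-2\epsilon$. Each negative score is independent of $(X,Y_1)$, so the same inequality yields $L_{\rm CPC}(f)\ge\log N-(N-1)\epsilon^2$.

Finally, Markov's inequality gives $P(f\le0)\le\epsilon$ and $Q(f>0)\le\epsilon$. Applying (2) with $A=\{f>0\}$ gives the bound on $G^*$. $\square$
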